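# On the Equivalence of Federated Sampling and Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a sample from a strongly log-concave posterior with distributed clients can be obtained by solving a single federated convex optimization problem. Each client lifts its own loss from $\mathbb R^d$ to $\mathbb R^{d\times J}$, where $J$ is polylogarithmic in the dimension, the condition number $\kappa$ and the accuracy. After one Gaussian linear perturbation, a fixed linear image of the minimizer is the sample. The lift preserves strong convexity, smoothness and Hessian similarity with the same constants. Linearly convergent federated optimizers therefore become samplers with the same number of rounds and the same message length, up to logarithmic factors. As an application, we remove the bias of partial device participation. With $S$ of $N$ stateless devices per round, $\widetilde O(\sqrt\kappa+(n_0+\sqrt{n_0\kappa})/S)$ rounds suffice, where $n_0=\min\{N,\ \kappa d+\gamma^2/(m\tau)\}$. Here $\gamma$ measures data heterogeneity, $m$ is the strong convexity constant and $\tau$ is the temperature. We also prove that every protocol must contact $\Omega(n_0)$ devices.

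## 1 Introduction

In federated learning, many clients fit one model while their data stay where they were collected (McMahan et al., 2017). Communication is the scarce resource, and a large theory explains how to save it when the goal is to minimize a convex loss. That theory covers local steps, client sampling, similar clients and general networks. Its round complexities are typically free of the dimension and logarithmic in the accuracy.

A minimizer does not quantify uncertainty. For this purpose, Deng et al. (2021) proposed to sample the global posterior with federated averaging Langevin dynamics (FA-LD). Their guarantees are much weaker than those for optimization. The number of rounds grows like $d/\epsilon^2$. When only $S$ devices take part in a round, the error bound contains a term that does not vanish with the learning rate, and it calls for $S=\Omega(d/\epsilon^2)$. Later work has lowered the exponents, but each federated setting has needed its own Markov chain and its own analysis. This raises the question:

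<p align="center"><em>Does federated sampling need more communication than federated optimization?</em></p>

Up to logarithmic factors, it does not. Our contributions are the following.

- We reduce sampling to **one** convex minimization in dimension $d\cdot O(\log^4(\kappa d/\epsilon))$. Each client builds its part of the objective from its own loss. No smoothness beyond a Lipschitz gradient is needed, and a variant covers nonsmooth losses.
- The new problem has the same clients, weights, condition number and Hessian similarity as the original. Existing optimizers apply without change, and their error passes to the sample with a factor $\sqrt2$.
- Partial participation leaves no bias. In particular, $\widetilde O(N+\sqrt{N\kappa})$ device contacts, each exchanging $\widetilde O(d)$ numbers, give a high-accuracy sample.
- We determine how many devices a sampler must contact, up to logarithmic factors. The answer is $\min\{N,\kappa d+\gamma^2/(m\tau)\}$.

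The saving in communication is paid for in local computation. One gradient of a lifted loss costs $\widetilde O(\kappa^2d/\epsilon^2)$ gradients of the client's own loss.

## 2 Related work

**Federated Monte Carlo methods.** Plassier et al. (2023) reanalyzed FA-LD and added control variates, obtaining about $\sqrt d/\epsilon$ rounds. Liang et al. (2026) obtain $O((d/\epsilon^2)^{1/3})$ rounds with Hamiltonian dynamics, and logarithmically many under low heterogeneity. The piecewise deterministic sampler of Bierkens and Duncan (2022) is asymptotically exact, but it communicates at every event.

**High-accuracy and parallel sampling.** A centralized sampler can be run with one round per gradient. Recent query bounds include $\widetilde O(\sqrt\kappa d^{1/4})$ from a warm start (Chen et al., 2026b), and $d^{o(1)}$ for $\kappa=2$ and constant accuracy (OpenAI, 2026). For a sum of $N$ losses, Chen et al. (2026a) use $\widetilde O(N+\kappa\sqrt{Nd})$ component gradients, improving on Lee et al. (2021). Picard iteration needs only $\widetilde O(\kappa)$ rounds (Anari et al., 2024), but a direct federated implementation transmits trajectories of polynomial length.

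**Sampling by perturbed optimization.** Minimizing a randomly perturbed loss samples a Gaussian exactly (Papandreou and Yuille, 2010). For other targets it is usually treated as a proposal that must be corrected (Bardsley et al., 2014).

The idea behind our construction is the *dimensional reduction* of Parisi and Sourlas (1979). They found that a field on the plane which minimizes an energy with a random linear term has a Gibbs distribution at each point. Klein et al. (1984) and Albeverio et al. (2020) gave rigorous versions for elliptic equations with white noise, and Brydges and Imbrie (2003) proved a related formula for general radial interactions. The identity on the infinite plane belongs to this line of work.

We add three things to it. We choose a kernel for which polylogarithmically many coefficients describe the field. We prove a non-asymptotic bound for the resulting finite problem, by an elementary argument without supersymmetry. Finally, we use it as a reduction between computational problems.

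## 3 Preliminaries

### 3.1 Federated optimization

Client $c\in[N]$ holds a loss $f^c:\mathbb R^d\to\mathbb R$ and has weight $p_c>0$, with $\sum_cp_c=1$. The optimization problem is to approximate the minimizer $\theta_*$ of $f=\sum_cp_cf^c$. In one round, the server sends a message to some clients, which compute locally and reply. One such exchange with one client is a *contact*. We put the initial point at the origin and assume $\|\theta_*\|\le D$.

### 3.2 Federated sampling

The sampling problem is to draw from $\mu\propto e^{-f/\tau}$, where $\tau>0$ is the temperature. We write $\mathcal L(X)$ for the law of $X$. Errors are measured in the 2-Wasserstein distance $W_2$, in units of $\sqrt{\tau/m}$, or in total variation (TV). The norm $\|\cdot\|$ is Euclidean or Frobenius, and $C$ denotes universal constants. The notation $\widetilde O$ hides powers of logarithms in $\kappa$, $d$, $1/\epsilon$, $D\sqrt{m/\tau}$ and $\gamma/\sqrt{m\tau}$.

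## 4 Posterior inference via one federated minimization

**Problem formulation.** We replace the parameter $\theta$ by a smooth field of parameters indexed by a two-dimensional torus. Let $m$ and $L$ be the convexity and smoothness constants of the losses, and let $\kappa=L/m$. For $\epsilon\in(0,1)$ and a large universal constant $C_0$, set
$$\ell=\log(4\kappa d/\epsilon),\qquad M=C_0\,\ell\sqrt{\log(4\kappa)},\qquad \Omega=\sqrt{C_0\ell}.$$
Let $\mathbb T=[-M/2,M/2)^2$, with periodic boundary. For each frequency $\omega\in M^{-1}\mathbb Z^2$ with $\|\omega\|_\infty\le\Omega$, define
$$\psi_\omega(r)=M^{-1}e^{-\pi\|\omega\|^2/2}\big(\cos(2\pi\omega\cdot r)+\sin(2\pi\omega\cdot r)\big).$$
These features form a vector $\psi(r)\in\mathbb R^J$, with $J=O(\ell^3\log(4\kappa))$. A matrix $\Theta\in\mathbb R^{d\times J}$ represents the field $r\mapsto\Theta\psi(r)\in\mathbb R^d$.

Let $\mathbb T_K\subset\mathbb T$ be the regular $\sqrt K\times\sqrt K$ grid through the origin, where $\sqrt K$ is any integer at least $C_0\kappa M^3\sqrt{dJ}/\epsilon$. Let $\Xi\in\mathbb R^{d\times J}$ have independent standard Gaussian entries. With $V^c(\theta)=f^c(\theta)-\frac m2\|\theta\|^2$, the *lifted loss* of client $c$ is
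$$F^c(\Theta)=\frac m2\Big\|\Theta-\sqrt{\tau/m}\;\Xi\Big\|^2+\frac{M^2}K\sum_{r\in\mathbb T_K}V^c\big(\Theta\psi(r)\big).\tag{1}$$
We write $\Theta_*$ for the minimizer of $F=\sum_cp_cF^c$.

> **Algorithm 1 (Federated sampling by lifting).**
> 1. Draw $\Xi$ once.
> 2. Run any federated optimizer on $F^1,\dots,F^N$, and let $\widehat\Theta$ be its output.
> 3. Return $\widehat\Theta\psi(0)$.

A gradient of $F^c$ takes $K$ local gradient evaluations but has only $dJ$ entries. At $\tau=0$, the optimal field is the constant $\theta_*$, so the algorithm reduces to ordinary federated optimization.

Up to a constant, the noise enters $F$ through a linear term, so only its average over clients matters. Client $c$ may therefore use $\Xi^c/\sqrt{p_c}$ in place of $\Xi$, with independent standard Gaussian matrices $\Xi^c$, and the law of $\Theta_*$ is unchanged. Unless stated otherwise, we use the common $\Xi$.

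## 5 Convergence analysis

### 5.1 Assumptions

**Assumption 5.1 (Smoothness).** Each $\nabla f^c$ is $L$-Lipschitz.

**Assumption 5.2 (Strong convexity).** Each $f^c$ is $m$-strongly convex, with $m>0$.

**Heterogeneity.** Following Deng et al. (2021), we let $\gamma$ be a known bound on $\max_c\|\nabla f^c(\theta_*)\|$. We call the losses *$\delta$-similar* if, for all $x$ and $y$,
$$\sum_cp_c\|\nabla(f^c-f)(x)-\nabla(f^c-f)(y)\|^2\le\delta^2\|x-y\|^2 .$$
The main theorem involves neither quantity.

### 5.2 Proof sketch

Take $m=\tau=1$ and replace the grid sum in (1) by an integral. Let $X$ be the value of the optimal field at the origin. The target $\mu$ is characterized by the identity $\mathbb E\langle h,\nabla f\rangle=\mathbb E\,\mathrm{div}\,h$ for test fields $h$. We show that $X$ nearly satisfies it.

#### 5.2.1 Integration by parts

Translating the field rotates the Gaussian matrix $\Xi$. A spatial derivative is thus a derivative in the noise, and it can be integrated by parts.

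**Lemma 5.3 (Stein identity, informal version of Lemma B.1).** *There is an explicit random matrix $\mathcal T$ such that $\mathbb E\langle h(X),\nabla f(X)\rangle=\mathbb E\langle\mathcal T,\nabla h(X)\rangle$.*

#### 5.2.2 Locality of the response

The matrix $\mathcal T$ is built from the response of the field to a force applied at one point.

**Lemma 5.4 (Locality, informal version of Lemma B.2).** *On the plane, this response decays exponentially on the length scale $\sqrt{\log(4\kappa)}$, whatever the Hessians along the field are.*

This is why a torus of polylogarithmic size suffices.

#### 5.2.3 Cancellation in two dimensions

The features approximate the kernel $g(r)=e^{-\pi\|r\|^2}$, which satisfies $\nabla g(r)=-2\pi r\,g(r)$. In two dimensions, this relation cancels all dependence of $\mathcal T$ on $f$.

**Lemma 5.5 (Cancellation, informal version of Lemma B.3).** *For every value of the noise, $\mathcal T$ is exponentially close to the identity.*

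### 5.3 Full device participation

#### 5.3.1 One minimization gives one sample

**Theorem 5.6 (Main result).** *Under Assumptions 5.1 and 5.2,*
$$W_2\big(\mathcal L(\Theta_*\psi(0)),\,\mu\big)\le\epsilon\sqrt{\tau/m}.$$
*Consequently, for any random matrix $\widehat\Theta$,*
$$W_2\big(\mathcal L(\widehat\Theta\psi(0)),\,\mu\big)\le\epsilon\sqrt{\tau/m}+\big(2\,\mathbb E\|\widehat\Theta-\Theta_*\|^2\big)^{1/2}.$$

The theorem places no condition on how $\widehat\Theta$ is computed. The order, delays and availability of the devices may even depend on the noise.

**Lemma 5.7 (Inheritance).** *Under the same assumptions:*

1. *Each $F^c$ is $m$-strongly convex and $L$-smooth.*
2. *If the $f^c$ are $\delta$-similar, so are the $F^c$.*
3. *$(\mathbb E\|\Theta_*\|^2)^{1/2}\le D_0:=MD+\sqrt{dJ\tau/m}$.*
4. *Independent unbiased gradients of $f^c$ with variance at most $\sigma^2d$ give an unbiased gradient of $F^c$ with variance at most $2M^4\sigma^2d/K$.*

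#### 5.3.2 Equivalence with optimization

**Corollary 5.8 (Equivalence).** *Fix the clients, a communication model with free local computation, and a measure of cost, such as rounds, contacts or bits. Consider losses satisfying Assumptions 5.1 and 5.2, and optionally $\delta$-similarity.*

1. *Suppose that in dimension $d'$, an optimizer attains $\mathbb E\|\widehat\theta-\theta_*\|^2\le\alpha^2\|\theta_*\|^2$ at cost $\mathcal C(d',\alpha)$. Then $W_2$ error $3\epsilon\sqrt{\tau/m}$ is attained at cost $\mathcal C\big(dJ,\ \epsilon\sqrt{\tau/m}/D_0\big)$.*
2. *Conversely, a sampler with $W_2$ error $\sqrt{\tau/m}$, run at $\tau=m\alpha^2D^2/(4d)$, returns a point with $\mathbb E\|\widehat\theta-\theta_*\|^2\le\alpha^2D^2$.*

For a linearly convergent optimizer, the overhead is polylogarithmic. The table lists some instances with equal weights. Every message has $\widetilde O(d)$ entries.

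| Setting | Optimizer | Cost of one sample |
|---|---|---|
| All clients, local steps | Mishchenko et al. (2022) | $\widetilde O(\sqrt\kappa)$ expected rounds |
| Network with gossip condition number $\chi$ | Scaman et al. (2017) | $\widetilde O(\sqrt{\kappa\chi})$ rounds |
| Client sampling | Allen-Zhu (2018) | $\widetilde O(N+\sqrt{N\kappa})$ contacts |
| Client sampling, $\delta$-similar losses | Lin et al. (2023) | $\widetilde O(N+N^{3/4}\sqrt{\delta/m})$ expected contacts |

By Lemma A.1, the same bounds hold for TV error $\epsilon$.

#### 5.3.3 Nonsmooth losses

The smoothness constant enters $J$ only through its logarithm, so it can be dispensed with.

**Theorem 5.9.** *Let $f^c=\frac m2\|\cdot\|^2+V^c$, where each $V^c$ is convex and $G$-Lipschitz. Build the features with $\kappa$ replaced by $\kappa_G=C\big(d/\epsilon+G^4/(m\tau\epsilon^2)^2\big)$, and replace the weighted grid sum in (1) by $\int_{\mathbb T}$. Then both conclusions of Theorem 5.6 hold.*

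### 5.4 Partial device participation

We first consider Scheme I of Deng et al. (2021), in which each round draws a multiset $\mathcal S_k$ of $S$ devices independently from $(p_c)$. Plain averaging on the lifted problem reads
$$\Theta_0=0,\qquad\Theta_{k+1}=\frac1S\sum_{c\in\mathcal S_k}\big(\Theta_k-\eta\nabla F^c(\Theta_k)\big).$$

**Theorem 5.10 (No residual bias).** *Suppose Assumptions 5.1 and 5.2 hold, $\epsilon^2\le d/\kappa$ and $\eta\le1/(2L)$. For every $S\ge1$,*
$$W_2\big(\mathcal L(\Theta_k\psi(0)),\mu\big)\le\epsilon\sqrt{\frac\tau m}+\sqrt2\,(1-\eta m)^{k/2}D_0+7M\sqrt{\frac{\eta(\gamma^2+Ld\tau)}{mS}}.$$

The last term vanishes with the learning rate, even for $S=1$. If the server may choose its devices and call them again, the dependence on the accuracy becomes logarithmic. Define
$$n_*=\kappa d+\frac{\gamma^2}{m\tau},\qquad n_0=\min\{N,n_*\}.$$

**Theorem 5.11 (Upper bound).** *Under Assumptions 5.1 and 5.2, there is a protocol that contacts at most $S$ devices per round and attains TV error $\epsilon$ in*
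$$\widetilde O\Big(\sqrt\kappa+\frac{n_0+\sqrt{n_0\kappa}}S\Big)$$
*rounds. It involves $\widetilde O(n_0)$ distinct devices. Messages have $\widetilde O(d)$ entries, and devices keep no state between contacts.*

**Theorem 5.12 (Lower bound).** *Let $\kappa\ge2$, $p_c=1/N$, $D\ge\gamma/m$ and $n_0\ge C$. Suppose a protocol attains TV error $1/10$ on every instance with these parameters. Then it contacts at least $n_0/C$ distinct devices in the worst case, even if each contacted device reveals its entire loss.*

The round complexity is therefore $n_0/S$, up to logarithmic factors, whenever $N\ge\kappa$ and $S\le n_0/\sqrt\kappa$. The other two terms in Theorem 5.11 are those of accelerated finite-sum optimization, and we prove no separate lower bound for them.

## 6 Conclusion

Sampling a strongly log-concave posterior reduces to one convex minimization that is only polylogarithmically larger and has the same federated structure. Communication guarantees for optimization thus carry over to posterior inference, including under partial participation. Three questions remain open here: whether the local work $K$ can be made small, whether the whole transcript can be made differentially private at the same cost, and what survives without convexity. We have not optimized the constants or tested the method numerically.

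## References

- S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.
- S. Albeverio, F. De Vecchi and M. Gubinelli. Elliptic stochastic quantization. *Ann. Probab.*, 2020.
- Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *JMLR*, 2018.
- N. Anari, S. Chewi and T.-D. Vuong. Fast parallel sampling under isoperimetry. *COLT*, 2024.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- J. Bardsley, A. Solonen, H. Haario and M. Laine. Randomize-then-optimize. *SIAM J. Sci. Comput.*, 2014.
- J. Bierkens and A. Duncan. Federated Bayesian computation via piecewise deterministic Markov processes. arXiv:2210.13816, 2022.
- D. Brydges and J. Imbrie. Branched polymers and dimensional reduction. *Ann. of Math.*, 2003.
- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026a.
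- F. Chen, S. Chewi, J. Lu and M. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026b.
- J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.
- W. Deng, Q. Zhang, Y.-A. Ma, Z. Song and G. Lin. On convergence of federated averaging Langevin dynamics. arXiv:2112.05120, 2021.
- R. Gower et al. SGD: general analysis and improved rates. *ICML*, 2019.
- A. Klein, L. Landau and J. F. Perez. Supersymmetry and the Parisi–Sourlas dimensional reduction: a rigorous proof. *Comm. Math. Phys.*, 1984.
- M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *GAFA*, 2015.
- Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- J. Liang, L. Wang, G. Lin and Q. Song. Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo. arXiv:2611.11744, 2026.
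- D. Lin, Y. Han, H. Ye and Z. Zhang. Stochastic distributed optimization under average second-order similarity. *NeurIPS*, 2023.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- K. Mishchenko, G. Malinovsky, S. Stich and P. Richtárik. ProxSkip. *ICML*, 2022.
- OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
- G. Papandreou and A. Yuille. Gaussian sampling by local perturbations. *NeurIPS*, 2010.
- G. Parisi and N. Sourlas. Random magnetic fields, supersymmetry, and negative dimensions. *Phys. Rev. Lett.*, 1979.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- V. Plassier, A. Durmus and É. Moulines. Federated averaging Langevin dynamics: toward a unified theory and new algorithms. *AISTATS*, 2023.
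- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

---

# Supplementary Material

**Road map.** Appendix A fixes notation and collects standard facts. Appendix B derives the results of Section 5.3 from three lemmas. Appendix C treats partial participation. Appendix D proves the three lemmas.

## A Preliminaries

### A.1 Notation and features

Rescale $\theta$ by $\sqrt{\tau/m}$ and divide the losses by $\tau$. We may then assume $m=\tau=1$ and $L=\kappa$. The function $V=f-\frac12\|\cdot\|^2$ is convex and $\kappa$-smooth.

Let $g(r)=e^{-\pi\|r\|^2}$ on $\mathbb R^2$. It is its own Fourier transform. For a decaying function $w$, write $w^{\rm per}(s)=\sum_{j\in\mathbb Z^2}w(s+Mj)$. The symbols $*$ and $\circledast$ denote convolution on $\mathbb R^2$ and on $\mathbb T$. Summing over the $J$ frequencies, put
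$$\tilde g(r)=M^{-2}\sum_\omega e^{-\pi\|\omega\|^2}\cos(2\pi\omega\cdot r).$$
The features have four properties.

- **(F1)** $\psi(r)\cdot\psi(s)=\tilde g(r-s)$ and $\int_{\mathbb T}\tilde g=1$. Also $\|\psi\|^2\le2$ and $\|\partial_a\psi\|\le C$ for $a=1,2$.
- **(F2)** $\int_{\mathbb T}\psi\psi^\top=\mathrm{diag}(e^{-\pi\|\omega\|^2})\preceq I$, and $\int_{\mathbb T}\psi=Me_0$, where $e_0$ corresponds to $\omega=0$. The weighted grid sums have the same values, because $\sqrt K>2M\Omega$.
- **(F3)** $\partial_a\psi_\omega=2\pi\omega_a\psi_{-\omega}$. Hence $\partial_a\psi=A_a\psi$ for a skew-symmetric matrix $A_a$.
- **(F4)** $|\tilde g-g^{\rm per}|+\|\nabla(\tilde g-g^{\rm per})\|\le Ce^{-\Omega^2}$.

The first three follow from trigonometric identities and the symmetry $\omega\mapsto-\omega$. For (F4), Poisson summation shows that $g^{\rm per}$ is the series defining $\tilde g$, extended to all of $M^{-1}\mathbb Z^2$.

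### A.2 Standard inequalities

A $1$-strongly log-concave law $\mu$ satisfies the Poincaré inequality $\mathrm{Var}_\mu\varphi\le\mathbb E_\mu\|\nabla\varphi\|^2$. It also satisfies the transport and log-Sobolev inequalities (Bakry et al., 2014)
$$W_2^2(\nu,\mu)\le2\,\mathrm{KL}(\nu\|\mu)\le\mathbb E_\nu\|\nabla\log(\nu/\mu)\|^2.\tag{2}$$

Let $\Delta=f-f(\theta_*)$. Integration by parts gives $\mathbb E_\mu\langle\nabla f(x),x-\theta_*\rangle=d$. Hence $\mathbb E_\mu\Delta\le d$ and $\mathbb E_\mu\|x-\theta_*\|^2\le d$. Convexity and smoothness give
$$\Delta(y)\le2\Delta(x)+\kappa\|x-y\|^2,\qquad\sum_cp_c\|\nabla f^c(x)-\nabla f(x)\|^2\le2\gamma^2+4\kappa\Delta(x).\tag{3}$$

**Lemma A.1 (From $W_2$ to TV).** *Let $\sigma=\epsilon/\sqrt{\kappa d}$, and let $\zeta$ be an independent standard Gaussian vector. If $W_2(\mathcal L(X),\mu)\le\epsilon\sigma$, then $\mathrm{TV}(\mathcal L(X+\sigma\zeta),\mu)\le\epsilon$.*

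*Proof.* Two Gaussians with covariance $\sigma^2I$ and means $x,y$ are within TV distance $\|x-y\|/(2\sigma)$. So $\mathcal L(X+\sigma\zeta)$ is within $\epsilon/2$ of $\mu*\mathcal N(0,\sigma^2I)$. Since $\mathbb E_\mu\nabla f=0$, the translate of $\mu$ by $v$ has KL divergence at most $\kappa\|v\|^2/2$ from $\mu$. By Pinsker's inequality, the convolution is within $\sigma\sqrt{\kappa d}/2=\epsilon/2$ of $\mu$. ∎

## B Full device participation

### B.1 The field and its response

Define
$$\bar\Theta=\arg\min_\Theta\Big\{\tfrac12\|\Theta-\Xi\|^2+\int_{\mathbb T}V(\Theta\psi(r))\,dr\Big\},\qquad\phi(r)=\bar\Theta\psi(r),\qquad X=\phi(0).$$
For now, assume that $V$ is smooth with bounded third derivatives. Put $u(r)=\nabla V(\phi(r))$ and $H(r)=\nabla^2V(\phi(r))$. Both are periodic functions on $\mathbb R^2$, and $0\preceq H\preceq\kappa I$.

Let $\Psi_r:\mathbb R^d\to\mathbb R^{d\times J}$ be the map $y\mapsto y\psi(r)^\top$, so that $\Psi_r^*\Theta=\Theta\psi(r)$. Let $\mathcal A_a$ be the skew-symmetric map $\Theta\mapsto\Theta A_a$. By (F1) and (F3),
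$$\Psi_s^*\Psi_r=\tilde g(s-r)I,\qquad\Psi_s^*\mathcal A_a\Psi_r=\partial_a\tilde g(s-r)I.\tag{4}$$
The optimality condition and its derivative are
$$\bar\Theta+\int_{\mathbb T}\Psi_ru(r)\,dr=\Xi,\qquad\mathcal J:=\frac{\partial\bar\Theta}{\partial\Xi}=\Big(I+\int_{\mathbb T}\Psi_rH(r)\Psi_r^*\,dr\Big)^{-1}.\tag{5}$$
In particular, $\mathcal J$ is symmetric and $0\prec\mathcal J\preceq I$. Define the $d\times d$ matrices
$$P(s)=\Psi_s^*\mathcal J\Psi_0,\qquad B_a(s)=\Psi_s^*\mathcal J\mathcal A_a\mathcal J\Psi_0,$$
$$\mathcal T=P(0)-\int_{\mathbb T}\tilde g(s)\int_0^1\sum_{a=1}^2s_aH(ts)B_a(ts)\,dt\,ds.\tag{6}$$
Set $\beta=1/(4\sqrt{\log(4\kappa)})$. The following three lemmas are proved in Appendix D.

**Lemma B.1 (Stein identity).** *Let $h:\mathbb R^d\to\mathbb R^d$ be smooth and bounded, with bounded Jacobian $(\nabla h)_{ij}=\partial_jh_i$. Then*
$$\mathbb E\langle h(X),\nabla f(X)\rangle=\mathbb E\langle\mathcal T,\nabla h(X)\rangle .$$

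**Lemma B.2 (Locality).** *For every measurable field of symmetric matrices with $0\preceq H\preceq\kappa I$ on $\mathbb R^2$, there is a continuous matrix field $w$ such that*
$$w+g*(Hw)=gI,\qquad\|w(r)\|_{\rm op}\le3\kappa e^{-2\pi\beta\|r\|}.\tag{7}$$

**Lemma B.3 (Cancellation).** *For every $\Xi$,*
$$\|\mathcal T-I\|_{\rm op}\le\delta_0:=C(\kappa M)^C\big(e^{-\beta M}+e^{-\Omega^2}\big).$$

### B.2 Proof of Lemma 5.7

Let $E\Theta=(\Theta\psi(r))_{r\in\mathbb T_K}$, and give each grid point the weight $M^2/K$. By (F2), the linear map $E$ has norm at most $1$. We have
$$\nabla F^c(\Theta)=\Theta-\Xi+E^*\nabla V^c(E\Theta),$$
where $\nabla V^c$ acts at each grid point. Since $V^c$ is convex and $(\kappa-1)$-smooth, this proves claim 1. Since $V^c-V=f^c-f$, it also proves claim 2.

For $\Xi=0$, (F2) shows that the minimizer is $\Theta^\circ=M\theta_*e_0^\top$, whose field is constantly $\theta_*$. The minimizer is a proximal map of $\Xi$, and is therefore $1$-Lipschitz in $\Xi$. The same statements hold for the integral version. Thus
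$$\|\Theta_*-\Theta^\circ\|\le\|\Xi\|,\qquad\|\bar\Theta-\Theta^\circ\|\le\|\Xi\|,\tag{8}$$
which gives claim 3. For claim 4, there are $K$ independent errors, each of variance at most $2(M^2/K)^2\sigma^2d$. ∎

### B.3 Proof of Theorem 5.6

*Step 1: from the Stein identity to $W_2$.* The matrix $\mathcal T$ plays the role of a Stein kernel (compare Ledoux et al., 2015). Let $Y=X+\sigma\zeta$, with $\zeta$ an independent standard Gaussian vector, and let $\nu$ be the density of $Y$.

For a smooth compactly supported field $\tilde h$, apply Lemma B.1 to $h(x)=\mathbb E\tilde h(x+\sigma\zeta)$. Its Jacobian is $\sigma^{-1}\mathbb E[\tilde h(x+\sigma\zeta)\zeta^\top]$. Splitting $\mathcal T=I+(\mathcal T-I)$, we obtain
$$\mathbb E\langle\tilde h(Y),\nabla f(X)\rangle=\mathbb E\,\mathrm{div}\,\tilde h(Y)+\sigma^{-1}\mathbb E\langle\tilde h(Y),(\mathcal T-I)\zeta\rangle .$$
Since $\mathbb E\,\mathrm{div}\,\tilde h(Y)=-\mathbb E\langle\tilde h(Y),\nabla\log\nu(Y)\rangle$, it follows that
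$$\nabla\log\frac\nu\mu(Y)=\mathbb E\big[\nabla f(Y)-\nabla f(X)+\sigma^{-1}(\mathcal T-I)\zeta\ \big|\ Y\big].$$
By Lemma B.3, the $L^2$ norm of the right side is at most $(\kappa\sigma+\delta_0/\sigma)\sqrt d$. Choose $\sigma^2=\delta_0/\kappa$. Then (2) and $W_2(\mathcal L(X),\nu)\le\sigma\sqrt d$ give
$$W_2(\mathcal L(X),\mu)\le3\sqrt{\kappa\delta_0d}\le\epsilon/2.\tag{9}$$
The last inequality holds for large $C_0$, because $\beta M=C_0\ell/4$ and $\Omega^2=C_0\ell$.

*Step 2: removing the extra smoothness.* Convolve $V$ with a smooth probability density supported in a ball of radius $t$. This preserves convexity and $\kappa$-smoothness, makes the third derivatives bounded, and changes $\nabla V$ by at most $\kappa t$ everywhere. As $t\to0$, the minimizers converge uniformly in $\Xi$ by strong convexity, and the targets converge in $W_2$ by (2). Hence (9) holds under Assumptions 5.1 and 5.2 alone.

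*Step 3: quadrature.* By (5) and (F2), $\nabla F(\bar\Theta)$ is the difference between the weighted grid sum and the integral of
$$r\mapsto\big(\nabla V(\phi(r))-\nabla V(\theta_*)\big)\psi(r)^\top .$$
We have $\phi(r)-\theta_*=(\bar\Theta-\Theta^\circ)\psi(r)$. By (8) and (F1), the displayed function is therefore $C\kappa\|\Xi\|$-Lipschitz. The torus has area $M^2$ and the mesh is $M/\sqrt K$, so strong convexity gives
$$\|\Theta_*-\bar\Theta\|\le\|\nabla F(\bar\Theta)\|\le C\kappa M^3\|\Xi\|/\sqrt K.$$
By the choice of $K$, this has $L^2$ norm at most $\epsilon/4$. Since $\|\psi(0)\|^2\le2$, both claims of the theorem follow. ∎

### B.4 Proofs of Corollary 5.8 and Theorem 5.9

*Corollary 5.8.* Let the clients draw independent noise as in Section 4, which needs no communication. Linear terms affect neither convexity, smoothness nor similarity. By Lemma 5.7, the optimizer applies to the lifted losses and returns $\widehat\Theta$ with $\mathbb E\|\widehat\Theta-\Theta_*\|^2\le\epsilon^2$. Theorem 5.6 gives claim 1.

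For claim 2, the sampler's output has root mean square distance at most $(1+\sqrt d)\sqrt{\tau/m}\le\alpha D$ from $\theta_*$, in the original units. ∎

*Theorem 5.9.* Let $\hat V$ be the Moreau envelope of $V$ with parameter $2/\kappa_G$. It is convex and $\kappa_G/2$-smooth, and $0\le V-\hat V\le G^2/\kappa_G$. Thus (9) applies to $\hat V$.

The targets defined by $V$ and $\hat V$ have KL divergence at most $G^2/\kappa_G$. By (2), their squared $W_2$ distance is at most $2G^2/\kappa_G$.

The two lifted objectives are $1$-strongly convex, and their difference lies in $[0,M^2G^2/\kappa_G]$. Their minimizers therefore have squared distance at most $M^2G^2/\kappa_G$.

Since $\kappa_G\ge d/\epsilon$, we have $M^2\le C\sqrt{\kappa_G}$. The two additional errors sum to at most $CG\kappa_G^{-1/4}$, which is at most $\epsilon/2$ when the constant in $\kappa_G$ is large. ∎

## C Partial device participation

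### C.1 Proof of Theorem 5.10

Condition on $\Xi$ and put $\sigma_*^2=\sum_cp_c\|\nabla F^c(\Theta_*)\|^2$. We follow the standard analysis of stochastic gradient descent (Gower et al., 2019). By convexity and smoothness, the averaged gradient at $\Theta$ has second moment at most $4\kappa(F(\Theta)-F(\Theta_*))+2\sigma_*^2/S$. For $\eta\le1/(2\kappa)$, expanding the square gives
$$\mathbb E\|\Theta_{k+1}-\Theta_*\|^2\le(1-\eta)\,\mathbb E\|\Theta_k-\Theta_*\|^2+2\eta^2\sigma_*^2/S.$$
Iterating and averaging over $\Xi$,
$$\mathbb E\|\Theta_k-\Theta_*\|^2\le(1-\eta)^kD_0^2+2\eta\,\mathbb E\sigma_*^2/S.$$

By (F3), a translation of the grid acts orthogonally on the features. So $\Theta_*\psi(r)$ has the same law at every grid point. Theorem 5.6 and (3) give $\mathbb E\Delta(\Theta_*\psi(r))\le2d+\kappa\epsilon^2\le3d$.

Now $\nabla F^c(\Theta_*)=E^*\nabla(f^c-f)(E\Theta_*)$. Using (3) again, $\mathbb E\sigma_*^2\le M^2(2\gamma^2+12\kappa d)$. The second claim of Theorem 5.6 completes the proof. ∎

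### C.2 Proof of Theorem 5.11

*Step 1: a population of $n$ devices.* We use minibatch Katyusha (Allen-Zhu, 2018, Theorem 5.2). It applies to a $1$-strongly convex regularizer plus an average of $n$ convex functions whose smoothness constants average to at most $\kappa$. With batch size $S\le n$, it reduces the expected objective gap by a factor $\alpha$ using
$$O\big((n+\sqrt{n\kappa}+S\sqrt\kappa)\log(1/\alpha)\big)$$
component gradients. These are taken in batches of $S$ or in full passes.

Take the quadratic in (1) as the regularizer, and $np_c$ times the grid sums as the components. By Theorem 5.6 and Lemma A.1, a sample with TV error $\epsilon$ costs
$$\widetilde O\big(\sqrt\kappa+(n+\sqrt{n\kappa})/S\big)\tag{10}$$
rounds. If $S>n$, use batch size $n$. Devices only evaluate gradients at matrices sent by the server, so they need no state.

Let $q=\lceil C\log(2/\epsilon)\rceil$ and $n=\lceil Cq^4n_*\rceil$. If $N\le n$, then (10) for the whole population proves the theorem. Otherwise, we sample the posterior of a random subset and correct it by rejection.

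A *cohort* $U$ consists of $n$ independent draws from $(p_c)$. Let $f_U$ be its average loss, and put
$$\mu_U\propto e^{-f_U},\qquad h_U=f_U-f-\mathbb E_\mu(f_U-f).$$

*Step 2: moments of $h_U$.* For fixed $x$, the vector $\nabla h_U(x)$ is an average of $n$ independent centered vectors. Their norms are at most $\gamma+\kappa\sqrt{2\Delta(x)}$, and (3) bounds their variance. The Rosenthal inequality in Hilbert space (Pinelis, 1994) gives
$$\big(\mathbb E_U\|\nabla h_U(x)\|^q\big)^{1/q}\le C\sqrt{\frac{q(\gamma^2+\kappa\Delta(x))}n}+\frac{Cq\big(\gamma+\kappa\sqrt{\Delta(x)}\big)}n.$$
Convexity gives $\Delta(\theta_*+y/2)\le\Delta(\theta_*+y)/2$. Hence $\mathbb E_\mu e^{\Delta/2}\le2^d$ and $\|\Delta\|_{L^q(\mu)}\le Cqd$. It follows that
$$\big(\mathbb E_U\mathbb E_\mu\|\nabla h_U\|^q\big)^{1/q}\le Cq^{3/2}\sqrt{n_*/n}.$$
The log-Sobolev inequality implies $\|h\|_{L^q(\mu)}\le\sqrt q\,\|\nabla h\|_{L^q(\mu)}$ for centered $h$ (Aida and Stroock, 1994). With a large constant in $n$, we obtain
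$$\mathbb E_U\mathbb E_\mu\big[|h_U|^q+\|\nabla h_U\|^q\big]\le100^{-q}.\tag{11}$$
Draw $U$ once. With probability at least $1-10^{-q}$, the inner expectation in (11) is at most $10^{-q}$. Fix such a cohort.

*Step 3: rare events remain rare under $\mu_U$.* By Jensen's inequality, $\mu_U/\mu\le e^{-h_U}$. Applying (2) to $\mu_U$ gives $\mathrm{KL}(\mu\|\mu_U)\le1/200$, so $\mathrm{TV}(\mu,\mu_U)\le1/20$.

Let $\varphi=\min\{1,(-h_U-1)_+\}$. Then $\mu_U(\varphi=0)\ge1/2$. The gradient of $\varphi$ vanishes outside $\{-2\le h_U\le-1\}$, so the Poincaré inequality for $\mu_U$ yields
$$\tfrac12\mu_U(\varphi=1)\le\mathrm{Var}_{\mu_U}\varphi\le e^2\,\mathbb E_\mu\big[\|\nabla h_U\|^2|h_U|^{q-2}\big]\le e^2\,10^{-q}.$$
On $\{\varphi<1\}$ we have $\mu_U/\mu\le e^2$. Consequently, for every event $B$,
$$\mu_U(B)\le e^2\mu(B)+15\cdot10^{-q}.\tag{12}$$

*Step 4: rejection.* We use the Poisson acceptance rule described by Chen et al. (2026a). Draw a reference point $x'\sim\mu_U$ once. To test a proposal $x\sim\mu_U$, draw a $\mathrm{Poisson}(2)$ number of fresh cohorts. For each such cohort $U'$, compute
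$$Z=(f_U-f_{U'})(x)-(f_U-f_{U'})(x'),$$
and let $\bar Z$ be $Z$ clipped to $[-1,1]$. Accept $x$ with probability equal to the product of the numbers $(1+\bar Z)/2$. Given $x$ and $x'$, the acceptance probability is $\exp(\mathbb E\bar Z-1)\in[e^{-2},1]$. Moreover, $\mathbb EZ=h_U(x)-h_U(x')$.

Let
$$\mathcal G=\{x:\ |h_U(x)|^q+\mathbb E_{U'}|h_{U'}(x)|^q\le8^{-q}\}.$$
By Markov's inequality, (11) and (12), the complement of $\mathcal G$ has mass $O(0.8^q)$ under both $\mu$ and $\mu_U$. For $x,x'\in\mathcal G$, we have $\|Z\|_{L^q}\le1/2$, and hence $|\mathbb E\bar Z-\mathbb EZ|\le\mathbb E|Z|^q\le2^{-q}$.

Suppose $x'\in\mathcal G$. On $\mathcal G$, the law of an accepted point is then proportional to $\mu_Ue^{h_U}\propto\mu$, up to a factor $\exp(\pm2^{-q})$. Since acceptance has probability at least $e^{-2}$, this law has mass $O(0.8^q)$ outside $\mathcal G$. It is therefore within TV distance $O(0.8^q)$ of $\mu$.

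*Step 5: cost.* Stop after $Cq$ proposals or $Cq$ fresh cohorts. This changes the output with probability at most $e^{-q}$. Produce each draw from $\mu_U$ by Step 1, with TV error $\epsilon/(Cq)$. The minimizer of $f_U$ has norm at most $D+\gamma$, so (10) applies.

Each value of $Z$ needs one number from each of $2n$ devices, which takes $O(\lceil n/S\rceil)$ rounds. The total error is at most $\epsilon$, and $n=\widetilde O(n_*)$. ∎

### C.3 Proof of Theorem 5.12

We use two families of instances, in which each device has a type $b_c\in\{0,1\}$. Write $\bar b$ for the average type.

- **Location.** Take $f^c(\theta)=\frac12\|\theta\|^2-\gamma b_c\theta_1$, with $n=\min\{N,\gamma^2\}$ and $p=1/2$. Then $\mu=\mathcal N(\gamma\bar be_1,I)$.
- **Scale.** Take $f^c(\theta)=\frac12(1+(\kappa-1)b_c)\|\theta\|^2$, with $n=\min\{N,\kappa d\}$ and $p=\max\{1/\kappa,1/N\}$. Then $\mu=\mathcal N(0,I/\lambda)$, where $\lambda=1+(\kappa-1)\bar b$. Note that $1\le pn\le d$.

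Both families satisfy the assumptions, and at least one has $n\ge n_0/2$. Fix that family. Let $C_1$ be a large constant, and assume $n$ is large in terms of $C_1$. Put $v=\sqrt{p/n}$, so that $v\le p\le1/2$.

Under hypothesis $0$, the types are independent $\mathrm{Bernoulli}(p)$ variables. Under hypothesis $1$, they are independent $\mathrm{Bernoulli}(p+C_1v)$ variables. The variance of $\bar b$ is at most $v^2$ and $(1+C_1)v^2$, respectively. By Chebyshev's inequality, each of the following holds with probability at least $0.95$:
$$\bar b\le p+5v\ \text{ under hypothesis }0,\qquad\bar b\ge p+C_1v/2\ \text{ under hypothesis }1.$$

One exact sample separates these two ranges with error at most $0.05$, as we now check.

In the location family, the means differ by at least $\gamma v(C_1/2-5)\ge(C_1/2-5)/\sqrt2$. A threshold on $\theta_1$ suffices.

In the scale family, $1\le2(\kappa-1)p$, so $\lambda\le8(\kappa-1)p$ in the first range. The values of $\lambda$ in the two ranges thus have ratio at least
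$$1+\frac{(C_1/2-5)v}{8p}\ge1+\frac{C_1/2-5}{8\sqrt d}.$$
The $0.95$ and $0.05$ quantiles of $\chi^2_d$ have ratio at most $1+C/\sqrt d$. A threshold on $\|\theta\|^2$ suffices.

Applied to the protocol's output, this test errs with probability at most $0.05+0.05+0.1$ under each hypothesis. The two output laws are therefore at TV distance at least $0.6$.

On the other hand, a protocol that contacts at most $Q$ devices sees at most $Q$ independent types. The KL divergence between its output laws is at most
$$\frac{Q(C_1v)^2}{p(1-p)}\le\frac{2C_1^2Q}n.$$
Pinsker's inequality gives $Q\ge0.36\,n/C_1^2$. ∎

## D Stein identity, locality and cancellation

### D.1 Proof of Lemma B.1

Put $\rho(s)=\mathbb E\langle h(X),u(s)\rangle$. Applying $\Psi_0^*$ to the optimality condition (5) gives
$$X+\int_{\mathbb T}\tilde g(s)u(s)\,ds=\Psi_0^*\Xi.$$
The gradients with respect to the noise are
$$\nabla_\Xi h_i(X)=\mathcal J\Psi_0\nabla h_i(X),\qquad\nabla_\Xi u_i(s)=\mathcal J\Psi_sH(s)e_i.\tag{13}$$
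Gaussian integration by parts then gives $\mathbb E\langle h(X),\Psi_0^*\Xi\rangle=\mathbb E\langle P(0),\nabla h(X)\rangle$. Since $\nabla f(X)=X+u(0)$ and $\int_{\mathbb T}\tilde g=1$, we obtain
$$\mathbb E\langle h(X),\nabla f(X)\rangle=\mathbb E\langle P(0),\nabla h(X)\rangle-\int_{\mathbb T}\tilde g(s)\big(\rho(s)-\rho(0)\big)\,ds.\tag{14}$$

We next compute $\nabla\rho$. By (F3), $\psi(r+te_a)=e^{tA_a}\psi(r)$, and $e^{tA_a}$ is orthogonal. The integral over $\mathbb T$ is invariant under translations. Replacing $\Xi$ by $\Xi e^{tA_a}$ therefore replaces $\bar\Theta$ by $\bar\Theta e^{tA_a}$, and $u(s)$ by $u(s+te_a)$. Differentiating at $t=0$,
$$\partial_au_i(s)=\langle\nabla_\Xi u_i(s),\mathcal A_a\Xi\rangle .$$

For scalar functions $\Phi_1,\Phi_2$ of $\Xi$ and a skew-symmetric map $\mathcal A$, Gaussian integration by parts gives
$$\mathbb E\big[\Phi_1\langle\nabla\Phi_2,\mathcal A\Xi\rangle\big]=\mathbb E\langle\nabla\Phi_2,\mathcal A\nabla\Phi_1\rangle .$$
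The term involving $\nabla^2\Phi_2$ vanishes, because it pairs a symmetric matrix with a skew-symmetric one. Take $\Phi_1=h_i(X)$, which is bounded with bounded gradient, and $\Phi_2=u_i(s)$, whose first two derivatives are bounded. Summing over $i$ and using (13),
$$\partial_a\rho(s)=\mathbb E\langle H(s)B_a(s),\nabla h(X)\rangle .$$
Finally, insert $\rho(s)-\rho(0)=\int_0^1\sum_as_a\,\partial_a\rho(ts)\,dt$ into (14). The matrix that results is (6). ∎

### D.2 Proof of Lemma B.2

We use exponential weights, following Combes and Thomas (1973). Fix unit vectors $e\in\mathbb R^2$ and $v\in\mathbb R^d$. For $z\in\mathbb C$, put $g_z(r)=e^{2\pi z\,e\cdot r}g(r)$, and define a bounded operator on $L^2(\mathbb R^2;\mathbb C^d)$ by
$$T_zy=y+H^{1/2}\big(g_z*(H^{1/2}y)\big).$$

Write $z=b+it$, with $|b|\le\beta$. The Fourier transform of $g_z$ at the frequency $\omega+te$ equals
$$e^{\pi b^2}\,e^{-\pi\|\omega\|^2}\,e^{-2\pi ib\,e\cdot\omega}.$$
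If $\|\omega\|\le1/(4\beta)$, its real part is nonnegative. Otherwise, its modulus is at most $e^{\pi\beta^2}(4\kappa)^{-\pi}\le1/(2\kappa)$. Since $\|H^{1/2}y\|^2\le\kappa\|y\|^2$, Plancherel's identity gives
$$\mathrm{Re}\,\langle y,T_zy\rangle\ge\tfrac12\|y\|^2 .$$
So $T_z$ is invertible on the strip $|\mathrm{Re}\,z|\le\beta$, with $\|T_z^{-1}\|\le2$.

Let $y_z=T_z^{-1}(H^{1/2}g_zv)$. This is analytic inside the strip and continuous on it. For imaginary $z$, multiplication by $e^{2\pi z\,e\cdot r}$ is unitary and conjugates $T_0$ to $T_z$. Hence
$$y_z(r)=e^{2\pi z\,e\cdot r}y_0(r)$$
for such $z$. On bounded sets of $r$, both sides are analytic in $z$, so the identity extends to the whole strip.

Define $w$ by $wv=gv-g*(H^{1/2}y_0)$. This is linear in $v$ and does not depend on $e$. The equation for $y_0$ says that $H^{1/2}wv=y_0$, which gives the first part of (7). Moreover,
$$e^{2\pi\beta\,e\cdot r}w(r)v=g_\beta(r)v-\big(g_\beta*(H^{1/2}y_\beta)\big)(r).$$
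By the Cauchy–Schwarz inequality, the right side has norm at most
$$\|g_\beta\|_\infty+2\kappa\|g_\beta\|_{L^2}^2=e^{\pi\beta^2}+\kappa e^{2\pi\beta^2}\le3\kappa .$$
Choosing $e$ in the direction of $r$ proves the decay. ∎

### D.3 Proof of Lemma B.3

Fix $\Xi$. Call a matrix-valued function *negligible* if its operator norm is at most $C(\kappa M)^C(e^{-\beta M}+e^{-\Omega^2})$, uniformly on $\mathbb T$.

*Step 1: equations on the torus.* Use (4) and (5) to expand $\Psi_s^*\mathcal J^{-1}\mathcal J\Psi_0$ and $\Psi_s^*\mathcal J^{-1}\mathcal J\mathcal A_a\mathcal J\Psi_0$. For the second, also use $\mathcal J\Psi_0=\Psi_0-\int_{\mathbb T}\Psi_rH(r)P(r)\,dr$. This gives
$$P+\tilde g\circledast(HP)=\tilde gI,\qquad B_a+\tilde g\circledast(HB_a)=(\partial_a\tilde g)I-(\partial_a\tilde g)\circledast(HP).\tag{15}$$

These equations are stable. Suppose $Y+\tilde g\circledast(HY)=Z$, and put $\Lambda=\int_{\mathbb T}\Psi_rH(r)Y(r)\,dr$. Then $Y(s)=Z(s)-\Psi_s^*\Lambda$. Substituting this into the definition of $\Lambda$ gives $\Lambda=\mathcal J\int_{\mathbb T}\Psi_rH(r)Z(r)\,dr$. Hence
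$$\sup\|Y\|_{\rm op}\le(1+2\kappa M^2)\sup\|Z\|_{\rm op}.\tag{16}$$

*Step 2: equations on the plane.* Apply Lemma B.2 to the periodic field $H$, and put $w_a(s)=-2\pi s_aw(s)$. Multiply the equation in (7) by $-2\pi s_a$, and write $s_a=(s-r)_a+r_a$ inside the convolution. Since $\partial_ag(s)=-2\pi s_ag(s)$, we obtain
$$w_a+g*(Hw_a)=(\partial_ag)I-(\partial_ag)*(Hw).$$
Because $H$ is periodic, the pair $(w^{\rm per},w_a^{\rm per})$ solves (15) with $g^{\rm per}$ in place of $\tilde g$.

For $s\in\mathbb T$ and $j\ne0$, we have $\|s+Mj\|\ge M\|j\|_\infty/2$. Since $\beta M\ge1$, the decay in (7) shows that $w^{\rm per}-w$ and $w_a^{\rm per}-w_a$ are negligible on $\mathbb T$. In particular, both periodizations have norm at most $C\kappa M$.

Now subtract the two systems. By (F4) and (16), $P-w^{\rm per}$ is negligible. The same argument, using this fact for the right-hand side, shows that $B_a-w_a^{\rm per}$ is negligible. Therefore
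$$P(0)-w(0),\qquad B_a(s)+2\pi s_aw(s),\qquad\tilde g(s)-g(s)$$
are all negligible for $s\in\mathbb T$.

*Step 3: the cancellation.* Substitute these approximations into (6). Extend the integral over $s$ from $\mathbb T$ to $\mathbb R^2$, which adds a negligible Gaussian tail. Up to a negligible error, $\mathcal T$ equals
$$w(0)+\int_{\mathbb R^2}g(s)\int_0^12\pi t\|s\|^2H(ts)w(ts)\,dt\,ds.$$
Change variables to $r=ts$. In two dimensions $ds=t^{-2}\,dr$, and for $r\neq0$,
$$\int_0^12\pi\|r\|^2\,t^{-3}e^{-\pi\|r\|^2/t^2}\,dt=g(r).$$
The expression is therefore
$$w(0)+\int_{\mathbb R^2}g(r)H(r)w(r)\,dr.$$
By the equation in (7), evaluated at the origin, this equals $g(0)I=I$. ∎
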